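\documentclass[10pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\DD}{\mathbb D}
\newcommand{\Wass}{\mathbb W}
\newcommand{\wh}{\widehat}
\newcommand{\Pnom}{\wh{\PP}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Std}{Std}

\title[Conditional Portfolio Decisions via Optimal Transport]{Conditional Portfolio Decisions via Optimal Transport:\\ General Duality, Explicit Solutions and Sharp Radii}
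\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nguyen, Zhang, Wang, Blanchet, Delage and Ye showed that the worst-case conditional expected loss over an optimal transport ball around an empirical distribution is the value of a finite-dimensional program. We extend their theorem to arbitrary nominal distributions and conditioning events, with two scalar dual variables. For independent data with bounded losses we then solve the program up to a lower-order error. On small neighborhoods its value converges to a worst case over an explicit divergence ball. Near the minimum radius it equals a local average plus an explicit dispersion penalty, with a finite-sample error bound. These formulas provide the statistical guarantees that were left open for the model. For conditioning on a point, a radius computed from the covariates alone gives asymptotically exact coverage, and the mean-CVaR portfolio attains the minimax rate, which is logarithmic in the number of assets. For a fixed neighborhood and quadratic costs, the critical radius is $N^{-3/2}$ in every dimension.
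\end{abstract}

\maketitle

\section{Introduction}

This paper concerns portfolio decisions that use side information and are protected against errors in the joint distribution of covariates and returns. Let $X\in\R^n$ be the covariate, $Y\in\R^m$ the vector of returns, and $\Pnom$ the empirical distribution of $N$ observations of $(X,Y)$. Nguyen et al.~\cite{NZW} choose an allocation $\alpha$, together with an auxiliary variable $\beta$ of the risk measure, by solving
\begin{equation}\label{eq:model}
\min_{\alpha\in\mc A,\ \beta\in\mc B}\ \sup_{\Wass(\QQ,\Pnom)\le\rho,\ \QQ(X\in\mc N_\gamma(x_0))\ge\eps}\ \EE_\QQ[\ell(Y,\alpha,\beta)\mid X\in\mc N_\gamma(x_0)].
\end{equation}
Here $\Wass$ is an optimal transport cost, $\mc N_\gamma(x_0)$ is a neighborhood of size $\gamma$ of the current covariate $x_0$, and $\eps$ is a lower bound on its probability. Their main theorem \cite[Theorem~4.4]{NZW}, with its counterpart for $\gamma=0$ \cite[Theorem~3.2]{NZW}, expresses the supremum as a finite-dimensional program whenever $\eps>0$ and $\rho$ exceeds the minimum feasible radius $\rho_{\min}$.

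That theorem makes the supremum computable. It does not say how the value is related to the true conditional loss or how large $\rho$ should be, and statistical guarantees are posed as an open problem in \cite[Section~2.2]{NZW}. The guarantee sketched there requires the ball to contain the true joint distribution. For squared Euclidean costs and a bounded joint density, this forces $\rho\gtrsim N^{-2/(n+m)}$, which barely decreases with $N$ when there are fifty assets. For $\gamma=0$ the argument does not apply, because the true distribution violates the mass constraint.

We generalize the reformulation and then determine its value. The main observation is that, at the relevant radii, the adversary gains almost nothing by changing the returns. It instead moves bad scenarios into the neighborhood and good scenarios out of it. The transport ball therefore acts on the conditional distribution by reweighting it, and the price of this reweighting can be computed.

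\subsection{Main Contributions}
In items (2)--(4), the data are i.i.d., the losses are bounded on the data, and the covariate cost is $\|x-x'\|^p$.
\begin{enumerate}[leftmargin=*]
\item We prove a dual formula in two scalar variables for any nominal distribution on a Polish space, any Borel conditioning event, any finite lower semicontinuous cost and any $\eps\in[0,1]$ (Theorem~\ref{thm:dual}). It covers both reformulation theorems of \cite{NZW} and does not need their separability, projection or vicinity assumptions.

\item For shrinking neighborhoods we identify the limit of the value as a worst case over an explicit divergence ball (Theorem~\ref{thm:limit}). For $\gamma=0$ this is a R\'enyi ball of order $1+p/n$, and the value is consistent if and only if $\rho/\rho_{\min}\to1$.

\item For $\rho$ close to $\rho_{\min}$ we show, in finite samples and uniformly over decisions, that the value is a local average plus an explicit penalty (Theorem~\ref{thm:expansion}). The penalty is a standard deviation if $\gamma=0$ and an $L^{1+1/p}$ deviation if $\gamma>0$.

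\item We derive sharp radii. For $\gamma=0$, $\eps=k/N$ and negligible smoothing bias, the choice
\begin{equation}\label{eq:rule-ratio}
\rho=\Big(1+\frac{p(n+p)z^2}{2n^2k}\Big)\rho_{\min}
\end{equation}
makes the optimal value an upper bound on the out-of-sample loss with limiting probability exactly $\Phi(z)$, where $\Phi$ is the standard normal distribution function (Theorem~\ref{thm:wilks}). Under $s$-H\"older regularity, the model certifies all long-only portfolios to within $(\log m/N)^{s/(2s+n)}$, and no method has smaller worst-case mean-CVaR regret, up to a constant (Theorem~\ref{thm:minimax}). For fixed $\gamma>0$ and $p>1$, the critical radius is $N^{-(p+1)/2}$ (Theorem~\ref{thm:fixed}).
\end{enumerate}

\subsection{Related Literature}

We begin with reformulations. Esteban-P\'erez and Morales~\cite{EM} dualize a model based on probability trimmings, which matches \eqref{eq:model} for $\gamma=0$ after a rescaling of the radius. Xie and Li~\cite{XL} write the conditional ambiguity set as a union of transport balls. They obtain exact convex programs for many risk functionals, including simpler ones for the two criteria of \cite{NZW}. Li and Wu~\cite{LW} allow general events, non-separable costs and several data sources, under Lipschitz-type and coercivity conditions. All of these reformulations have finitely supported nominal distributions. We remove that restriction, but we treat only expected losses and one source. Our duality proof combines Dinkelbach's linearization of a ratio~\cite{Din} with the Lagrangian and measurable selection arguments known from the unconditional problem~\cite{BM,ZYG}.

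The closest statistical result is in \cite{EM}, which proves a finite-sample guarantee and a consistency theorem for the trimming model. The guarantee passes through the Wasserstein distance between the empirical and the true joint distribution, so its exponent depends on $n+m$. The authors point out this curse of dimensionality and raise the question of extending the unconditional remedy of Gao~\cite{Gao}. Theorem~\ref{thm:minimax} removes $m$ from the exponent and shows that the remaining dependence on $n$ is necessary. The exponent $s/(2s+n)$ itself is the classical one for pointwise regression~\cite{Sto}.

For smooth unconditional problems, a small Wasserstein ball induces a gradient penalty~\cite{BDOW}, and the critical radius for quadratic costs is $N^{-1}$~\cite{BKM}. Divergence balls instead induce variance penalties and admit a distribution-free calibration~\cite{Lam,DGN}. Srivastava et al.~\cite{SWHH} add such a penalty to a Nadaraya--Watson estimator. The dual form of the worst case over a R\'enyi ball is also known~\cite{Kro,DN}. To our knowledge, it has not been shown before that the transport model \eqref{eq:model} produces these objects.

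The closest precedent for our proofs is the fairness test of Si et al.~\cite{SMBN}. They reduce a transport projection with a discontinuous constraint to a sum of hinge terms and study its limit near a fixed decision boundary. We borrow the idea that only a thin boundary layer matters. In their setting the cost of crossing the boundary has a positive continuous density at zero. Here the boundary may shrink and depend on the data, that density may be unbounded, and the estimates are non-asymptotic and uniform over decisions.

\medskip
\textbf{Notations.} We write $t^+=\max\{t,0\}$ and $t^-=(-t)^+$. The symbol $\Pr$ refers to the draw of the sample, and $\Std$ is the standard deviation. A statement holds with a given probability if it holds on an event of at least that probability. Suprema that are not measurable converge in outer probability. The proofs are collected in the appendix.

\section{Problem Setup}\label{sec:setup}

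Let $\Xi$ be a Polish space, and let $\DD:\Xi\times\Xi\to[0,\infty)$ be lower semicontinuous and zero on the diagonal. The cost $\Wass(\QQ,\Pnom)$ is the minimum of $\EE_\pi[\DD]$ over the couplings $\pi$ of $\QQ$ and $\Pnom$. It is attained by \cite[Theorem~4.1]{Vil}.

\begin{definition}[Worst-case conditional expected loss]\label{def:V}
Let $\Pnom$ be a Borel probability measure on $\Xi$, let $S\subseteq\Xi$ be a nonempty Borel set, and let $\ell:\Xi\to\R$ be Borel with $\ell\one_S\in L^1(\Pnom)$. For $\eps\in[0,1]$, call $\QQ$ admissible if $\QQ(S)\ge\eps$, $\QQ(S)>0$ and $\ell\one_S\in L^1(\QQ)$. Set
\[
V(\ell)=\sup\{\EE_\QQ[\ell\mid S]:\QQ\text{ admissible},\ \Wass(\QQ,\Pnom)\le\rho\},\qquad
\rho_{\min}=\inf_{\QQ\text{ admissible}}\Wass(\QQ,\Pnom).
\]
\end{definition}

Section~\ref{sec:dual} works in this generality. Sections~\ref{sec:solve} and~\ref{sec:stat} concern the data-driven model \eqref{eq:model}. There $\Xi=\R^n\times\mc Y$ with $\mc Y\subseteq\R^m$ closed, the loss depends only on $y$, and
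\[
\DD\big((x,y),(x',y')\big)=\|x-x'\|^p+\DD_{\mc Y}(y,y'),\qquad S=\{x:\|x-x_0\|^p\le\gamma\}\times\mc Y,
\]
for a norm $\|\cdot\|$ and $p\ge1$. As in \cite{NZW}, we call $S$ the fiber set. The measure $\Pnom$ is the empirical distribution of i.i.d.\ copies $(X_i,Y_i)_{i\le N}$ of $(X,Y)$, and $X$ has a density $f$. We put
\[
R_i=\|X_i-x_0\|,\qquad \ell^\lambda(y)=\sup_{y'\in\mc Y}\{\ell(y')-\lambda\DD_{\mc Y}(y',y)\}\ge\ell(y).
\]
Each decision is identified with its loss function, and $\mc L$ is the family of these functions.

\begin{assumption}[Loss family]\label{a:loss}
There are a Borel set $\mc Y_0\subseteq\mc Y$ in which $Y$ takes its values and constants $L>0$, $D_0\ge1$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Boundedness: $0\le\ell\le1$ on $\mc Y_0$ for all $\ell\in\mc L$, and $\mc L$ is separable in the uniform norm on $\mc Y_0$.
\item Growth: $\ell^\lambda\le\ell+L/\lambda$ on $\mc Y_0$ for all $\ell\in\mc L$ and $\lambda\ge L$.
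\item Complexity: $\EE\sup_{\ell\in\mc L}|\sum_{i\le j}\varsigma_i\ell(y_i)|\le\sqrt{jD_0}$ for all $j$ and $y_1,\dots,y_j\in\mc Y_0$, where the $\varsigma_i$ are independent uniform signs.
\end{enumerate}
\end{assumption}

For a confidence parameter $\delta\in(0,1)$ we write $D=D_0+\log(1/\delta)$. The range $[0,1]$ is a normalization, since $V$ commutes with increasing affine maps of the loss. Only the data must lie in $\mc Y_0$. The adversary may use all of $\mc Y$, including $\mc Y=\R^m$.

\begin{lemma}[Mean-variance and mean-CVaR loss functions]\label{lem:portfolio}
Let $\mc Y_0=[-1,1]^m\subseteq\mc Y$ and $\DD_{\mc Y}(y,y')=\|y-y'\|_2^2$. Let $\alpha$ range over the probability simplex and $\beta$ over $[-1,1]$. For $\eta\ge0$ and $\tau\in(0,1)$, each of the families
\[
(y^\top\alpha-\beta)^2-\eta y^\top\alpha,\qquad -\eta y^\top\alpha+\beta+\tau^{-1}(-y^\top\alpha-\beta)^+
\]
satisfies Assumption~\ref{a:loss} after an increasing affine normalization, with $L=C$ and $D_0=C\log(2m)$. The normalization and $C$ depend only on $(\eta,\tau)$.
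\end{lemma}

Let $\PP^x$ be the law of $Y$ given $X=x$. We write $\PP_0=\PP^{x_0}$, $\EE_0=\EE_{\PP_0}$ and $\mu_0(\ell)=\EE_0[\ell]$. Laws on $\mc Y_0$ are compared through
\[
\mathsf d(\PP,\PP')=\sup\{|\EE_\PP[\varphi(\ell)]-\EE_{\PP'}[\varphi(\ell)]|:\ell\in\mc L,\ \varphi:\R\to\R\text{ is $1$-Lipschitz}\}.
\]
The means of $\ell\in\mc L$ under two laws differ by at most $\mathsf d$, and the variances by at most $4\mathsf d$.

Let $F$ and $g$ be the distribution function and the density of $R=\|X-x_0\|$, and let $\PP_t$ be the law of $Y$ given $R=t$. We use the versions given by polar coordinates. Thus $\PP_t$ is a mixture of the laws $\PP^x$ over the sphere $\|x-x_0\|=t$, and
\begin{equation}\label{eq:polar}
g(t)=nv_nt^{n-1}\bar f(t),
\end{equation}
where $v_n$ is the volume of the unit ball and $\bar f(t)$ is an average of $f$ over that sphere.

\begin{assumption}[Local regularity]\label{a:local}
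The density $f$ is positive and continuous at $x_0$, and $\mathsf d(\PP^x,\PP_0)\to0$ as $x\to x_0$.
\end{assumption}

\subsection{Discussion and roadmap}
Suppose that the relevant samples have total mass $\eps$ and lie within distance $h$ of $x_0$. Exchanging a fixed fraction of them costs an amount of order $\eps h^p$. Section~\ref{sec:macro} treats excess budgets $\rho-\rho_{\min}$ of this order. Section~\ref{sec:micro} treats smaller ones, for which only the samples near distance $h$ can be exchanged. The guarantees of Section~\ref{sec:stat} belong to the second regime. The statistical results do not cover dependent data or unbounded observed losses, and we have not optimized the constants in the finite-sample bounds.

\section{Reformulation for General Nominal Distributions}\label{sec:dual}

For $\lambda\ge0$ and $\theta\in\R$, define
\[
\Psi(\lambda,\theta)=\lambda\rho+\int_\Xi\sup_{\xi\in\Xi}\big\{\one_S(\xi)(\ell(\xi)-\theta)-\lambda\DD(\xi,\wh\xi)\big\}\,\Pnom(\mathrm d\wh\xi).
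\]

\begin{theorem}[Two-variable dual]\label{thm:dual}
In the setting of Definition~\ref{def:V}, suppose that $\rho>\rho_{\min}$. If $\eps\in(0,1]$, then
\begin{equation}\label{eq:dual}
V(\ell)=\inf_{\lambda\ge0,\ \theta\in\R}\ \theta+\eps^{-1}\Psi(\lambda,\theta)^+ .
\end{equation}
If $\eps=0$, then $V(\ell)=\inf\{\theta:\Psi(\lambda,\theta)\le0\text{ for some }\lambda\ge0\}$.
\end{theorem}

For an empirical distribution and a separable cost, let $\kappa_i$ and $e_i$ be the infimal costs of moving sample $i$ into and out of the fiber set. Then
\begin{equation}\label{eq:Psi}
\Psi(\lambda,\theta)=\lambda\rho+\frac1N\sum_{i\le N}\max\{\ell^\lambda(Y_i)-\theta-\lambda\kappa_i,\ -\lambda e_i\}.
\end{equation}
For the cost $\|x-x'\|^p$, we have $\kappa_i=((R_i-\gamma^{1/p})^+)^p$ and $e_i=((R_i-\gamma^{1/p})^-)^p$.

When $\gamma=0$, formula \eqref{eq:dual} is \cite[Theorem~3.2]{NZW} after a rescaling of the variables. When $\gamma>0$, the parameter $d_i$ of \cite[Theorem~4.4]{NZW} plays the role of $e_i$ inside the fiber set and of $\kappa_i$ outside. Eliminating variables turns that program into $\inf\,\theta+\max\{\eps^{-1}\Psi,\Psi\}$. This is at most \eqref{eq:dual}, and it is at least $V(\ell)$ because $\EE_\QQ[\ell\mid S]\le\theta+\Psi/\QQ(S)$ for every feasible $\QQ$. Hence both theorems are special cases of Theorem~\ref{thm:dual}.

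\section{Explicit Solutions of the Reformulation}\label{sec:solve}

\subsection{Proportional excess radius}\label{sec:macro}

For $b\ge0$, define the convex function
\[
\phi_b(w)=\Big|\int_{b^n}^w|u^{1/n}-b|^p\dd u\Big|,\qquad w\ge0.
\]
Suppose that covariates are spread uniformly, with unit mass in the unit ball. Then $\phi_b(w)$ is the least cost of changing the mass in the ball of radius $b$ from $b^n$ to $w$. The adversary can choose a different $w$ for each value of the return, which explains the next result.

\begin{theorem}[Divergence limit]\label{thm:limit}
Suppose that Assumptions~\ref{a:loss} and~\ref{a:local} hold. Let $\eps\to0$ and $N\eps\to\infty$, and define $h_\eps$ by $F(h_\eps)=\eps$. Suppose that $\gamma=(bh_\eps)^p$ for a fixed $b\ge0$, and that $\rho/(\eps h_\eps^p)$ converges in probability to a constant $\rho_0>\phi_b(\max\{1,b^n\})$. Then $\sup_{\ell\in\mc L}|V(\ell)-V_\infty(\ell)|\to0$ in probability, where
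\[
V_\infty(\ell)=\sup\Big\{\frac{\EE_0[w\ell]}{\EE_0[w]}:\ w:\mc Y\to[0,\infty)\text{ Borel},\ \EE_0[w]\ge1,\ \EE_0[\phi_b(w)]\le\rho_0\Big\}.
\]
\end{theorem}

The limit does not involve the cost $\DD_{\mc Y}$. For a singular fiber set it is a higher-moment risk measure in the sense of \cite{Kro}.

\begin{corollary}[R\'enyi ball and consistency]\label{cor:renyi}
Suppose that Assumptions~\ref{a:loss} and~\ref{a:local} hold, $\gamma=0$, $\eps\to0$ and $N\eps\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $\rho=a\rho_{\min}$ with $a>1$ fixed, then $V(\ell)$ converges in probability, uniformly on $\mc L$, to
\[
\sup_{w\ge0,\ \EE_0[w]=1,\ \EE_0[w^{1+p/n}]\le a}\EE_0[w\ell]
=\inf_{\theta\in\R}\ \theta+a^{\frac n{n+p}}\|(\ell-\theta)^+\|_{L^{1+n/p}(\PP_0)}.
\]
\item Let $\rho=a_N\rho_{\min}$ with deterministic $a_N>1$, and let $\Var_{\PP_0}(\ell)>0$. Then $V(\ell)\to\mu_0(\ell)$ in probability if and only if $a_N\to1$.
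\end{enumerate}
\end{corollary}

In particular, neither $\rho\to0$ nor $\rho/\eps\to0$ is sufficient for consistency.

\subsection{Small excess radius}\label{sec:micro}

We distinguish two cases, each with a sample count $k$, a bandwidth $h$ and an exponent $r$.
\begin{itemize}[leftmargin=*]
\item \emph{Singular case.} Here $\gamma=0$ and $\eps=k/N$ for an integer $1\le k<N$. Let $h$ be the $(k+1)$-st smallest of the $R_i$, and let $r=1$.
\item \emph{Nonsingular case.} Here $\gamma=h^p>0$, the number of samples with $R_i\le h$ is $k\ge1$, and $0\le\eps\le k/(2N)$. Thus $\rho_{\min}=0$. Let $r=p$.
\end{itemize}
In both cases, $\wh\mu(\ell)$ is the average of $\ell(Y_i)$ over the $k$ samples nearest to $x_0$, and $N'$ is the number of samples with $R_i>h$. Treating $h$ as fixed, with $0<F(h)<1$, we set
\begin{gather*}
\bar\mu(\ell)=\EE[\ell(Y)\mid R\le h],\qquad \nu=\frac{hg(h)}{F(h)},\qquad \omega=\frac{N'F(h)}{k(1-F(h))},\\
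\varpi(u)=\sup_{t>0,\ |t/h-1|\le u}\Big\{\Big|\frac{g(t)}{g(h)}-1\Big|+\mathsf d(\PP_t,\PP_h)\Big\}.
\end{gather*}
The number $\nu$ is a local dimension, $\omega$ compares the sampling intensities on the two sides of the sphere $R=h$, and $\varpi$ is a modulus of continuity across that sphere. We parametrize the radius by $\zeta>0$ and define a dispersion $\sigma(\ell)$ as follows:
\begin{align}
\rho&=\rho_{\min}+\frac kN\,\frac{ph^p\zeta^2}{2\nu},&\sigma(\ell)&=\Std_{\PP_h}(\ell)&&\text{(singular)},\label{eq:zetaS}\\
\rho&=\frac kN\,\frac{h^p\zeta^{p+1}}{(p+1)\nu^p},&\sigma(\ell)&=\|\ell-\bar\mu(\ell)\|_{L^{1+1/p}(\PP_h)}&&\text{(nonsingular)}.\label{eq:zetaN}
\end{align}

\begin{theorem}[Finite-sample solution]\label{thm:expansion}
Suppose that Assumption~\ref{a:loss} holds, and fix $\nu_0,\sigma_0>0$. There is a constant $C$, depending only on $(p,L,\nu_0,\sigma_0)$, with the following property. In either case, condition on $(k,h)$ and let $\zeta$ be a function of $(k,h)$. Suppose that $\nu\ge\nu_0$, that $\Var_{\PP_h}(\ell)\ge\sigma_0^2$ for all $\ell\in\mc L$, and that
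\[
\Upsilon:=\sqrt{\frac D{k\zeta}}+\zeta+h^p\zeta^{r-1}+|\omega-1|+\varpi(C\zeta)\le\frac1C .
\]
Then, with conditional probability at least $1-\delta$,
\begin{equation}\label{eq:expansion}
|V(\ell)-\wh\mu(\ell)-\zeta\sigma(\ell)|\le C\zeta\Upsilon\qquad\forall\ell\in\mc L.
\end{equation}
If also $\zeta\ge C\sqrt{D/k}$, then on the same event
\begin{equation}\label{eq:certificate}
\tfrac12\sigma_0^2\zeta\le V(\ell)-\bar\mu(\ell)\le2\zeta\qquad\forall\ell\in\mc L.
\end{equation}
\end{theorem}

Thus $C\Upsilon$ bounds the error relative to the scale $\zeta$ of the penalty. The number of assets enters the sampling term only through $D$, which is of order $\log(2m/\delta)$ for the losses in Lemma~\ref{lem:portfolio}.

\section{Statistical Performance Guarantees}\label{sec:stat}

The two coverage theorems concern the decision that the model selects. They use the following condition on a target $\mu$, which is either $\mu_0$ or $\bar\mu$.

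\begin{assumption}[Identifiable decision]\label{a:param}
We have $\mc L=\{\ell_u:u\in\mc U\}$, where $\mc U$ is a compact subset of a Euclidean space and $u\mapsto\ell_u$ is Lipschitz in the uniform norm on $\mc Y_0$. The function $u\mapsto\mu(\ell_u)$ has a unique minimizer $u^\star$.
\end{assumption}

We write $\wh u$ for a measurable minimizer of $u\mapsto V(\ell_u)$, up to a tolerance $o(k^{-1/2})$. Evaluating one fixed portfolio is the case in which $\mc U$ is a singleton.

\subsection{Singular fiber set}
Let $\gamma=0$ and $\eps=k/N$. For $z>0$, consider the radius
\begin{equation}\label{eq:rule}
\rho=\rho_{\min}+\frac{pz^2h^p}{2nN}.
\end{equation}
It depends on the data only through the distances from $x_0$ to its $k+1$ nearest covariates. It does not depend on the returns or on the loss.

\begin{theorem}[Exact coverage]\label{thm:wilks}
Suppose that Assumptions~\ref{a:loss}, \ref{a:local} and~\ref{a:param} hold with $\mu=\mu_0$, and that $\inf_{\mc L}\Var_{\PP_0}(\ell)>0$. Let $k\to\infty$ and $k/N\to0$, and suppose that $\sqrt k\sup_{\mc L}|\bar\mu-\mu_0|\to0$ in probability. If $\rho$ is given by \eqref{eq:rule} or \eqref{eq:rule-ratio} with $z$ fixed, then
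\[
\frac{\sqrt k\,\big(V(\ell_{\wh u})-\mu_0(\ell_{\wh u})\big)}{\Std_{\PP_0}(\ell_{u^\star})}
\]
converges in distribution to a normal law with mean $z$ and variance one. In particular, $\Pr[\mu_0(\ell_{\wh u})\le V(\ell_{\wh u})]\to\Phi(z)$.
\end{theorem}

We next give a finite-sample guarantee. For $s\in(0,1]$ and $f_0,M,v_0>0$, let $\mc P$ be the class of distributions on $\R^n\times\mc Y_0$ with $f(x_0)\ge f_0$, $\inf_{\mc L}\Var_{\PP_0}(\ell)\ge v_0$, and
\[
|f(x)/f(x_0)-1|+\mathsf d(\PP^x,\PP_0)\le M\|x-x_0\|^s\qquad\text{whenever }\|x-x_0\|\le1 .
\]
The regret of a decision $\ell$ is $\mu_0(\ell)-\inf_{\mc L}\mu_0$.

\begin{theorem}[Minimax optimality]\label{thm:minimax}
Suppose that Assumption~\ref{a:loss} holds, and let $\psi=(D/N)^{s/(2s+n)}$.
\begin{enumerate}[label=(\roman*)]
\item There are $C_1,C_2$, depending only on $(n,p,L,s,f_0,M,v_0)$ and the norm, such that the following holds if $\psi\le1/C_2$. Take $k=\lceil D/\psi^2\rceil$ and the radius \eqref{eq:rule} with $z^2=C_1D$. For every distribution in $\mc P$, with probability at least $1-2\delta$,
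\[
\mu_0(\ell)\le V(\ell)\le\mu_0(\ell)+C_2\psi\qquad\forall\ell\in\mc L .
\]
On this event, every minimizer of $V$ has regret at most $C_2\psi$.
\item Let $\mc L$ be the mean-CVaR family of Lemma~\ref{lem:portfolio} with $\eta>0$. Let $f_0\le1/v_n$, and let $v_0$ be small enough in terms of $(\eta,\tau)$. There is $c>0$, depending only on $(\eta,\tau,M)$, such that for all $m\ge2$ and $N\ge\log m$, every data-driven decision has regret at least $c(\log m/N)^{s/(2s+n)}$ with probability at least $1/7$ under some distribution in $\mc P$.
\end{enumerate}
\end{theorem}

For fixed $\delta<1/14$, Lemma~\ref{lem:portfolio} shows that the two bounds match in both $N$ and $m$.

\subsection{Nonsingular conditioning set}
Now $\gamma=h^p>0$ is fixed, and the target is $\bar\mu(\ell)=\EE[\ell(Y)\mid X\in\mc N_\gamma(x_0)]$.

\begin{theorem}[Critical radius]\label{thm:fixed}
Suppose that Assumptions~\ref{a:loss} and~\ref{a:param} hold with $\mu=\bar\mu$. Let $p>1$, $0<F(h)<1$, $g(h)>0$, $\varpi(0+)=0$ and $\inf_{\mc L}\Var_{\PP_h}(\ell)>0$. Fix $\eps\in[0,F(h)/2)$. If $\rho=cN^{-(p+1)/2}$ with $c>0$, then
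\[
\Pr[\bar\mu(\ell_{\wh u})\le V(\ell_{\wh u})]\longrightarrow
\Phi\Bigg(\frac{\big((p+1)\,c\,g(h)^p\big)^{1/(p+1)}\,\sigma(\ell_{u^\star})}{\sqrt{F(h)\Var(\ell_{u^\star}(Y)\mid R\le h)}}\Bigg),
\]
with $\sigma$ as in \eqref{eq:zetaN}. For a fixed $\ell\in\mc L$ and deterministic radii $\rho>0$, the probability $\Pr[\bar\mu(\ell)\le V(\ell)]$ tends to $1$ if $N^{(p+1)/2}\rho\to\infty$, and to $1/2$ if $N^{(p+1)/2}\rho\to0$.
\end{theorem}

For the quadratic costs used in \cite{NZW}, the critical radius is therefore $N^{-3/2}$. This is smaller than the radius $N^{-2/(n+m)}$ needed to contain the true distribution, and also smaller than the radius $N^{-1}$ of smooth unconditional problems.

\appendix

\section{Proofs of Main Results}

\subsection{Proofs of Section~\ref{sec:setup}}

We use the contraction inequality \cite[Theorem~4.12]{LT} in the following form. If $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$ and $\mc T\subset\R^j$ is bounded, then $\EE\sup_{t\in\mc T}|\sum_i\varsigma_i\varphi(t_i)|\le2\EE\sup_{t\in\mc T}|\sum_i\varsigma_it_i|$. The other concentration inequalities below are standard and can be found in \cite{BLM}.

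\begin{proof}[Proof of Lemma~\ref{lem:portfolio}]
Each loss is the sum of a linear function of $(y^\top\alpha,\beta)$ and a term $\varphi(y^\top\alpha\pm\beta)$, where $\varphi(0)=0$ and $\varphi$ is Lipschitz on $[-2,2]$. On $\mc Y_0$ it is therefore bounded by a constant depending only on $(\eta,\tau)$, and it is uniformly Lipschitz in $(\alpha,\beta)$. This gives (i).

Let $y\in\mc Y_0$, $y'\in\R^m$ and $t=\|y'-y\|_2$. Since $\|\alpha\|_2\le1$, we have $\ell(y')-\ell(y)\le C(t+t^2)$. For $\lambda\ge2C$, we have $C(t+t^2)-\lambda t^2\le Ct-\lambda t^2/2\le C^2/(2\lambda)$. This gives (ii).

Finally, the maximal inequality for sub-Gaussian variables gives $\EE\sup_\alpha|\sum_{i\le j}\varsigma_iy_i^\top\alpha|=\EE\|\sum_{i\le j}\varsigma_iy_i\|_\infty\le\sqrt{2j\log(2m)}$. The variable $\beta$ and the normalization contribute at most $C\sqrt j$. Contraction now gives (iii).
\end{proof}

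\subsection{Proofs of Section~\ref{sec:dual}}

We first isolate the convex-analytic step, which is used twice.

\begin{lemma}[Ratio duality]\label{lem:ratio}
Let $\mc C\subseteq\R^3$ be convex, let $\eps>0$, and put $G(\lambda,\theta)=\lambda\rho+\sup_{(u,v,c)\in\mc C}\{u-\theta v-\lambda c\}$. Then
\[
\sup\{u/v:(u,v,c)\in\mc C,\ v\ge\eps,\ c\le\rho\}\le\inf_{\lambda\ge0,\ \theta\in\R}\theta+\eps^{-1}G(\lambda,\theta)^+ .
\]
Equality holds if some point of $\mc C$ has $v>\eps$ and $c<\rho$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
A feasible point satisfies $u/v-\theta\le G/v\le G^+/\eps$, which proves the inequality. For the converse, we may assume that the supremum $t$ is finite. Then $u-tv\le0$ at all feasible points. By Slater's condition there are $\lambda,\vartheta\ge0$ with
\[
u-tv+\vartheta(v-\eps)+\lambda(\rho-c)\le0\qquad\forall(u,v,c)\in\mc C .
\]
For $\theta=t-\vartheta$, this reads $G(\lambda,\theta)\le\vartheta\eps$. Hence $\theta+\eps^{-1}G^+\le t$.
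\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
For a Borel set $T\subseteq\Xi$, let $\Pi_T$ be the set of probability measures on $T\times\Xi$ with second marginal $\Pnom$ under which $\DD(\xi,\wh\xi)$ and $\ell\one_S(\xi)$ are integrable. The set $\Pi_\Xi$ contains the diagonal coupling. Fix $(\lambda,\theta)$ and put
\[
\varphi(\xi,\wh\xi)=\one_S(\xi)(\ell(\xi)-\theta)-\lambda\DD(\xi,\wh\xi),\qquad\varphi_T(\wh\xi)=\sup_{\xi\in T}\varphi(\xi,\wh\xi).
\]
We claim that, if $\Pi_T$ contains some $\pi_0$, then
\begin{equation}\label{eq:interchange}
\sup_{\pi\in\Pi_T}\EE_\pi[\varphi]=\EE_{\Pnom}[\varphi_T].
\end{equation}
By \cite[Propositions~7.47 and~7.50]{BS}, the partial supremum $\varphi_T$ of the Borel function $\varphi$ is universally measurable, and for each $j\ge1$ there is a universally measurable $\xi_j:\Xi\to T$ with
\[
\varphi(\xi_j(\wh\xi),\wh\xi)\ge\min\{\varphi_T(\wh\xi)-1/j,\ j\}.
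\]
Since $\varphi\le\varphi_T$ on $T\times\Xi$, the function $\varphi_T^-$ is integrable and ``$\le$'' holds in \eqref{eq:interchange}. Now send $\wh\xi$ to $\xi_j(\wh\xi)$ when $\DD(\xi_j(\wh\xi),\wh\xi)+|\ell(\xi_j(\wh\xi))|\le K$, and follow $\pi_0$ for the remaining $\wh\xi$. This coupling lies in $\Pi_T$. Letting $K\to\infty$ shows, by dominated convergence, that the supremum is at least $\EE_{\Pnom}\min\{\varphi_T-1/j,j\}$. Monotone convergence in $j$ proves the claim.

Let $\mc C$ be the convex set of triples $(\EE_\pi[\ell\one_S(\xi)],\pi(\xi\in S),\EE_\pi[\DD])$ with $\pi\in\Pi_\Xi$. Then $V(\ell)$ is the supremum of $u/v$ over the points of $\mc C$ with $v\ge\eps$, $v>0$ and $c\le\rho$. By \eqref{eq:interchange}, the function $G$ of Lemma~\ref{lem:ratio} equals $\Psi$.

\emph{Case $0<\eps<1$.} Since $\rho>\rho_{\min}$, some $\pi_0\in\Pi_\Xi$ has $v\ge\eps$ and $c<\rho$. If $v=\eps$, fix $\xi_1\in S$. For large $K$, the set $\{\xi\notin S,\ \DD(\xi_1,\wh\xi)\le K\}$ has positive $\pi_0$-measure. Redirecting a small fraction of this mass to $\xi_1$ gives $v>\eps$ and keeps $c<\rho$. Lemma~\ref{lem:ratio} now yields \eqref{eq:dual}.

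\emph{Case $\eps=1$.} Lemma~\ref{lem:ratio} gives ``$\le$'' in \eqref{eq:dual}. Put $a_\lambda(\wh\xi)=\sup_{\xi\in S}\{\ell(\xi)-\lambda\DD(\xi,\wh\xi)\}$. The budget constraint has a Slater point in $\Pi_S$, so Lagrangian duality and \eqref{eq:interchange} with $T=S$ give $V(\ell)=\inf_{\lambda\ge0}\lambda\rho+\EE_{\Pnom}[a_\lambda]$. Whenever $\EE_{\Pnom}[a_\lambda]<\infty$,
\[
\theta+\Psi(\lambda,\theta)^+\le\max\big\{\theta,\ \lambda\rho+\EE_{\Pnom}\max\{a_\lambda,\theta\}\big\}\longrightarrow\lambda\rho+\EE_{\Pnom}[a_\lambda]\qquad(\theta\to-\infty).
\]
This proves ``$\ge$''.

\emph{Case $\eps=0$.} On $\mc C$, $v=0$ implies $u=0$. Hence $V(\ell)\le\theta$ if and only if $\sup\{u-\theta v:(u,v,c)\in\mc C,\ c\le\rho\}\le0$. The diagonal coupling is a Slater point because $\rho>0$. This supremum therefore equals $\min_{\lambda\ge0}\Psi(\lambda,\theta)$, with the minimum attained.
\end{proof}

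\subsection{Proofs of Section~\ref{sec:solve}}

Both theorems rely on a deviation bound that scales with the number of samples in a layer.

\begin{lemma}[Concentration on a layer]\label{lem:conc}
Suppose that Assumption~\ref{a:loss} holds. Consider finitely many i.i.d.\ pairs $(T_i,Y_i)\in\R\times\mc Y_0$ and a Borel set $I\subseteq\R$ with $\EE\#\{i:T_i\in I\}\le J$. Let $\chi:I\to[-K,K]$ be Borel, and fix a sign $\pm$. With probability at least $1-\delta$, the sums
\[
\sum_{i:\,T_i\in I}\big(\pm(\ell(Y_i)-\theta)-\Lambda\chi(T_i)\big)^+,\qquad \ell\in\mc L,\quad|\theta|\le K,\quad|\Lambda|\le K,
\]
are all within $C_K(\sqrt{JD}+D)$ of their expectations. The constant $C_K$ depends only on $K$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $J'=\#\{i:T_i\in I\}$. By Bernstein's inequality, $|J'-\EE J'|\le C(\sqrt{JD}+D)$ with probability at least $1-\delta/2$, and then $J'\le C(J+D)$. Condition on the set of indices with $T_i\in I$. The corresponding pairs are i.i.d., and the summands are bounded by $1+K+K^2$. By symmetrization and contraction, the expected largest deviation from the conditional mean is at most $4(\sqrt{J'D_0}+(K+K^2)\sqrt{J'})$. By the bounded differences inequality, the largest deviation is at most $C_K\sqrt{J'D}$ with probability at least $1-\delta/2$. Finally, the conditional and unconditional means differ by at most $(1+K+K^2)|J'-\EE J'|$.
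\end{proof}

Since $D\ge1$, replacing $\delta$ by $\delta/3$ in this lemma only changes $C_K$.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Write $h=h_\eps$, $k=N\eps$, $\phi=\phi_b$, $\rho_N=\rho/(\eps h^p)$ and $U_i=(R_i/h)^n$. Then $h\to0$, $\kappa_i=h^p\phi'(U_i)^+$ and $e_i=h^p\phi'(U_i)^-$. By \eqref{eq:polar}, the density of $U_i$ is $\eps(1+o(1))$, uniformly on bounded intervals. Chebyshev's inequality therefore gives
\begin{equation}\label{eq:lln}
\frac1k\sum_{i\le N}\varphi(U_i)\longrightarrow\int_0^\infty\varphi(u)\dd u\quad\text{in probability}
\end{equation}
for every bounded Borel $\varphi$ with bounded support.

\emph{Step 1: the two dual problems.} Choose $w_1>\max\{1,b^n\}$ with $\phi(w_1)<\rho_0$. Moving all samples with $U_i\le w_1$ into the fiber set gives it mass $\eps\wh v$ at cost $\eps h^p\wh c$, where $\wh v\to w_1$ and $\wh c\to\phi(w_1)$ by \eqref{eq:lln}. Hence $\rho>\rho_{\min}$ with probability tending to one. On this event, Theorem~\ref{thm:dual} with $\lambda=\Lambda/h^p$ gives $V(\ell)=\inf\,\theta+G_N(\Lambda,\theta)^+$, where
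\[
G_N(\Lambda,\theta)=\Lambda\rho_N+\frac1k\sum_{i\le N}\max\big\{\ell^{\Lambda/h^p}(Y_i)-\theta-\Lambda\phi'(U_i)^+,\ -\Lambda\phi'(U_i)^-\big\}.
\]
Next apply Lemma~\ref{lem:ratio} to the convex set of triples $(\EE_0[w\ell],\EE_0[w],c)$ with $\EE_0[\phi(w)]\le c<\infty$. The constant function $w_1$ is a Slater point. Thus $V_\infty(\ell)=\inf\,\theta+G_\infty(\Lambda,\theta)^+$, where
\[
G_\infty(\Lambda,\theta)=\Lambda\rho_0+\EE_0\sup_{w\ge0}\{w(\ell-\theta)-\Lambda\phi(w)\}.
\]
The supremum commutes with $\EE_0$ because, for $\Lambda>0$, its maximizer is a bounded monotone function of $\ell$. For $\Lambda=0$, both orders give $0$ if $\ell\le\theta$ almost surely, and $+\infty$ otherwise.

\emph{Step 2: restriction to a compact set.} Take the first term of the maximum when $U_i\le w_1$ and the second otherwise. Since $\ell\ge0$ on the data, $G_N\ge\Lambda(\rho_N-\wh c)-\theta\wh v$, and so
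\[
\theta+G_N^+\ge\max\{\theta,\ \Lambda(\rho_N-\wh c)-\theta(\wh v-1)\}.
\]
The same bound holds for $G_\infty$ with $(\rho_0,\phi(w_1),w_1)$ in place of $(\rho_N,\wh c,\wh v)$. By Assumption~\ref{a:loss}(ii), both objectives are at most $3$ at $(\Lambda,\theta)=(1/(2\rho_0),2)$, with probability tending to one. Both infima may then be restricted to a box $[0,K]\times[-K,K]$ that does not depend on $N$ or $\ell$.

Fix $\Lambda_0\in(0,K)$. The functions $G_N-\Lambda\rho_N$ and $G_\infty-\Lambda\rho_0$ are nonincreasing in $\Lambda$. When $\rho_N\le2\rho_0$, imposing $\Lambda\ge\Lambda_0$ therefore raises each infimum by at most $2\rho_0\Lambda_0$.

\emph{Step 3: uniform convergence.} The $i$-th summand of $G_N$ equals
\[
\big(\ell^{\Lambda/h^p}(Y_i)-\theta-\Lambda\phi'(U_i)\big)^+-\Lambda\phi'(U_i)^- .
\]
On $[\Lambda_0,K]\times[-K,K]$ and for large $N$, it vanishes when $U_i$ exceeds a constant $K'$. Replacing $\ell^{\Lambda/h^p}$ by $\ell$ changes each remaining summand by at most $Lh^p/\Lambda_0$. We now use Lemma~\ref{lem:conc} with $I=[0,K']$ and $J=2K'k$ for the first part, and \eqref{eq:lln} for the second. The expectations converge uniformly, by the density estimate for $U_i$ and because $\mathsf d(\PP_t,\PP_0)\to0$ as $t\to0$. Hence $G_N$ converges in probability, uniformly on this box and on $\mc L$, to
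\[
\Lambda\rho_0+\EE_0\int_0^\infty(\ell-\theta-\Lambda\phi'(u))^+\dd u-\Lambda\phi(0).
\]
This equals $G_\infty$ because $\phi'$ is increasing. Letting $\Lambda_0\downarrow0$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:renyi}]
The radius $\rho_{\min}$ is the cost of moving the nearest $N\eps$ samples to $x_0$, the last one fractionally. If $t<1<t'$, then by \eqref{eq:lln}, with probability tending to one, these include all samples with $U_i\le t$ and none with $U_i>t'$. A second use of \eqref{eq:lln} gives
\begin{equation}\label{eq:rhomin}
\frac{\rho_{\min}}{\eps h_\eps^p}\longrightarrow\int_0^1u^{p/n}\dd u=\frac n{n+p}\quad\text{in probability}.
\end{equation}
Put $q=1+p/n$ and $q'=1+n/p$. Theorem~\ref{thm:limit} applies with $\phi_0(w)=w^q/q$ and $\rho_0=a/q$. Dividing $w$ by $\EE_0[w]\ge1$ preserves feasibility and the objective, which gives the first expression in (i). For $\Lambda>0$,
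\[
G_\infty(\Lambda,\theta)=\Lambda a/q+\Lambda^{1-q'}\EE_0[((\ell-\theta)^+)^{q'}]/q'.
\]
Its infimum over $\Lambda$ is $a^{1/q}\|(\ell-\theta)^+\|_{q'}$, which gives the second expression.

For (ii), note that $V$ is nondecreasing in $\rho$. It is also at least the weighted average of $\ell$ over the nearest $N\eps$ samples. This average tends to $\mu_0(\ell)$, since its conditional variance given the $R_i$ is at most $1/(N\eps)$ and its conditional mean converges by Assumption~\ref{a:local}. As $a\downarrow1$, the limit in (i) decreases to $\inf_\theta\theta+\|(\ell-\theta)^+\|_{q'}$. Letting $\theta\to-\infty$ shows that this is at most $\mu_0(\ell)$. So $a_N\to1$ is sufficient.

Conversely, suppose that $a_N\ge a>1$ along a subsequence. For small $t>0$, the function $w=1+t(\ell-\mu_0(\ell))$ on $\mc Y_0$ is feasible in (i). Its value is $\mu_0(\ell)+t\Var_{\PP_0}(\ell)>\mu_0(\ell)$, so consistency fails.
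\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
The symbol $C'$ denotes constants that depend only on $(p,L,\nu_0,\sigma_0)$. The constant $C$ is chosen last, so we may assume that $\Upsilon$, and hence $\zeta$, is as small as needed.

Call the $k$ nearest samples inner and the others outer. Given $(k,h)$, the inner samples, in random order, are i.i.d.\ from the law of $(X,Y)$ given $R\le h$. The $N'$ samples with $R_i>h$ are i.i.d.\ from the law given $R>h$. In the singular case there is one more outer sample, with $R_i=h$.

\emph{Step 1: an exact decomposition.} Put $s_i=-1$ for inner samples and $s_i=1$ for outer samples. Define
\[
\Delta_i=|R_i^p-h^p|,\quad\bar\Delta=ph^p\zeta/\nu\quad\text{(singular)},\qquad
\Delta_i=|R_i-h|^p,\quad\bar\Delta=(h\zeta/\nu)^p\quad\text{(nonsingular)}.
\]
In both cases $B:=N(\rho-\rho_{\min})/k=\zeta\bar\Delta/(r+1)$. For a function $\varphi$ on $\mc Y_0$, let
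\[
H_\varphi(\lambda,\theta)=\frac1k\sum_{i\le N}\big(s_i(\varphi(Y_i)-\theta)-\lambda\Delta_i\big)^+,\qquad
\Gamma_\varphi(\lambda,\theta)=\wh\mu(\varphi)+\lambda B+H_\varphi(\lambda,\theta).
\]
An inner sample contributes $k^{-1}\max\{\varphi(Y_i),\theta-\lambda\Delta_i\}$ to $\Gamma_\varphi$. Hence $\Gamma_\varphi$ is nondecreasing in $\varphi$. Moreover, $\Gamma_{\varphi+t}(\lambda,\theta+t)=\Gamma_\varphi(\lambda,\theta)+t$ for every constant $t$.

In the singular case, $e_i=0$ and $\Psi\ge0$. Replace $\theta$ by $\theta-\lambda h^p$ in \eqref{eq:dual}, and apply $t^+=t+t^-$ to the inner terms of \eqref{eq:Psi}. The inner $\Delta_i$ sum to $kh^p-N\rho_{\min}$, so
\begin{equation}\label{eq:VS}
V(\ell)=\inf_{\lambda\ge0,\ \theta\in\R}\Gamma_{\ell^\lambda}(\lambda,\theta).
\end{equation}
In the nonsingular case, apply $\max\{t,-t'\}=t+(-t-t')^+$ to the inner terms of \eqref{eq:Psi}. This gives
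\begin{equation}\label{eq:VN}
(N/k)\,\Psi(\lambda,\theta)=\Gamma_{\ell^\lambda}(\lambda,\theta)-\theta .
\end{equation}

\emph{Step 2: the boundary layer.} Let $q=1+1/r$ and $A(\theta)=\|\ell-\theta\|_{L^q(\PP_h)}$. The function $A$ is $1$-Lipschitz. For $\theta\in[0,1]$ we have $A(\theta)\ge\EE_{\PP_h}|\ell-\theta|\ge\EE_{\PP_h}(\ell-\theta)^2\ge\sigma_0^2$, and $A$ increases on $[1,2]$. Thus $\sigma_0^2\le A\le2$ on $[0,2]$. Choose $\Lambda_0\in(0,\sigma_0^2]$ with
\begin{equation}\label{eq:Lambda0}
\frac r{r+1}\Lambda_0^{-1/r}\sigma_0^{2q}\ge2 .
\end{equation}
We claim that, with conditional probability at least $1-\delta$,
\begin{equation}\label{eq:layer}
\Big|H_\ell(\Lambda/\bar\Delta,\theta)-\zeta\frac r{r+1}\Lambda^{-1/r}A(\theta)^q\Big|\le C'\zeta\Upsilon,\qquad
|\wh\mu(\ell)-\bar\mu(\ell)|\le C'\sqrt{D/k}
\end{equation}
for all $\ell\in\mc L$, $\theta\in[0,2]$ and $\Lambda\in[\Lambda_0,2(r+1)]$. The second bound is Lemma~\ref{lem:conc} for the inner samples with $\theta=\Lambda=0$, since $D\le k$.

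For the first bound, put $T_i=\nu(R_i/h-1)/\zeta$ and $K=(4/\Lambda_0)^{1/r}$. We take $C\ge K/\nu_0$ and assume $K\zeta/\nu_0\le1/2$. We can write $\Delta_i/\bar\Delta=\chi(T_i)$, where $\chi$ increases with $|T|$ on each side of zero. In the nonsingular case, $\chi(T)=|T|^r$. In the singular case, Taylor's formula gives $|\chi(T)-|T|^r|\le C'\zeta$ on $[-K,K]$. In both cases $\Lambda_0\chi(\pm K)\ge2\ge|\ell-\theta|$, so the samples with $|T_i|>K$ contribute nothing to $H_\ell$. The sample with $R_i=h$, if present, contributes at most $2/k\le2\zeta\Upsilon$.

Write $t(T)=h(1+\zeta T/\nu)$. By the definitions of $\nu$ and $\omega$, the other samples contribute in expectation
\[
\zeta\int_{-K}^K\omega^{\one\{T>0\}}\,\frac{g(t(T))}{g(h)}\ \EE_{\PP_{t(T)}}\big(\operatorname{sgn}(T)(\ell-\theta)-\Lambda\chi(T)\big)^+\dd T .
\]
Replace $\omega$ and the density ratio by $1$, $\PP_{t(T)}$ by $\PP_h$, and $\chi(T)$ by $|T|^r$. The total change is at most $C'\zeta(|\omega-1|+\varpi(C\zeta)+\zeta)$. The new integrand vanishes outside $[-K,K]$, and
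\[
\int_{\R}\big(\operatorname{sgn}(T)\,y-\Lambda|T|^r\big)^+\dd T=\frac r{r+1}\Lambda^{-1/r}|y|^q\qquad\forall y\in\R .
\]
This identifies the main term in \eqref{eq:layer}. Each half of the layer contains at most $J=4Kk\zeta$ samples in expectation. Lemma~\ref{lem:conc}, applied to each half, bounds the deviation from the mean by $C'(\sqrt{k\zeta D}+D)/k\le C'\zeta\Upsilon$. Using $\delta/3$ in each of the three applications proves the claim. From now on we work on this event.

\emph{Step 3: minimization over $\lambda$.} For $\lambda=\Lambda/\bar\Delta$ we have $\lambda B=\zeta\Lambda/(r+1)$, and
\[
\min_{\Lambda>0}\Big\{\frac\Lambda{r+1}+\frac r{r+1}\Lambda^{-1/r}A^q\Big\}=A,\qquad\text{attained at }\Lambda=A .
\]
Let $\bar\theta$ be the projection of $\theta$ onto $[0,2]$. We claim that, for some $E=C'\zeta\Upsilon$,
\begin{align}
\Gamma_{\ell^\lambda}(\lambda,\theta)&\ge\wh\mu(\ell)+\zeta A(\bar\theta)-E&&\text{for all }\lambda\ge0,\ \theta\in\R,\label{eq:lower}\\
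\Gamma_{\ell^\lambda}(\lambda,\theta+E)&\le\wh\mu(\ell)+\zeta A(\theta)+2E&&\text{for }\theta\in[0,2],\ \lambda=A(\theta)/\bar\Delta .\label{eq:upper}
\end{align}
For \eqref{eq:lower}, we have $\Gamma_{\ell^\lambda}\ge\Gamma_\ell$, and $H_\ell(\lambda,\theta)\ge H_\ell(\lambda,\bar\theta)$ because $0\le\ell\le1$. If $\Lambda\in[\Lambda_0,2(r+1)]$, we use \eqref{eq:layer}. If $\Lambda>2(r+1)$, then $\lambda B\ge2\zeta\ge\zeta A(\bar\theta)$. If $\Lambda<\Lambda_0$, then monotonicity, \eqref{eq:layer} and \eqref{eq:Lambda0} give $H_\ell(\lambda,\bar\theta)\ge H_\ell(\Lambda_0/\bar\Delta,\bar\theta)\ge2\zeta-E$.

For \eqref{eq:upper}, note that $1/\lambda\le\bar\Delta/\sigma_0^2\le C'h^p\zeta^r\le C'\zeta\Upsilon$. Thus $\lambda\ge L$, and Assumption~\ref{a:loss}(ii) gives $\ell^\lambda\le\ell+E$ on $\mc Y_0$. It follows that $\Gamma_{\ell^\lambda}(\lambda,\theta+E)\le\Gamma_\ell(\lambda,\theta)+E$, and \eqref{eq:layer} applies with $\Lambda=A(\theta)$.

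\emph{Step 4: minimization over $\theta$.} In the singular case, $q=2$ and $\min_{[0,2]}A=\sigma(\ell)$. So \eqref{eq:expansion} follows from \eqref{eq:VS}, \eqref{eq:lower} and \eqref{eq:upper}.

In the nonsingular case, $\sigma(\ell)=A(\bar\mu(\ell))\le1$. Put $t=\wh\mu(\ell)+\zeta\sigma(\ell)$. Then $|t-\bar\mu(\ell)|\le C'\Upsilon$ by \eqref{eq:layer}. Since $A$ is $1$-Lipschitz, a sufficiently large constant in $E$ gives
\begin{equation}\label{eq:lip}
|\wh\mu(\ell)+\zeta A(\bar\theta)-t|\le\zeta|\theta-t|+E\qquad\forall\theta\in\R .
\end{equation}
We may assume $\zeta\le1/2$ and $E\le1/8$. Take $\theta=t+4E\in[0,2]$ in \eqref{eq:upper}. With \eqref{eq:lip}, this gives $\Gamma_{\ell^\lambda}(\lambda,t+5E)\le t+5E$. By \eqref{eq:VN}, $\Psi(\lambda,t+5E)\le0$. Theorem~\ref{thm:dual} yields $V(\ell)\le t+5E$, also when $\eps=0$.

For the lower bound it suffices to take $\eps=k/(2N)$, since $V$ is nonincreasing in $\eps$. The objective in \eqref{eq:dual} is then $\max\{\theta,\,2\Gamma_{\ell^\lambda}(\lambda,\theta)-\theta\}$. It is at least $t$ if $\theta\ge t$. If $\theta<t$, then by \eqref{eq:lower} and \eqref{eq:lip} it is at least $t+(1-2\zeta)(t-\theta)-4E\ge t-4E$. This proves \eqref{eq:expansion}.

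Finally, $\sigma_0^2\le\sigma(\ell)\le1$ in both cases, and we have shown that
\[
|V(\ell)-\bar\mu(\ell)-\zeta\sigma(\ell)|\le C'\big(\zeta\Upsilon+\sqrt{D/k}\big).
\]
If $\zeta\ge C\sqrt{D/k}$, the right-hand side is at most $2C'\zeta/C$. Choosing $C\ge4C'/\sigma_0^2$ gives \eqref{eq:certificate}.
\end{proof}

\subsection{Proofs of Section~\ref{sec:stat}}

\begin{proof}[Proof of Theorem~\ref{thm:wilks}]
Limits of random variables are in probability unless stated otherwise. The variable $F(h)$ is the $(k+1)$-st order statistic of $N$ uniform variables, so $NF(h)/k\to1$. Hence $h\to0$ and $\omega\to1$, and \eqref{eq:polar} gives $\nu\to n$. Comparing \eqref{eq:rule} with \eqref{eq:zetaS} gives $\zeta=z\sqrt{\nu/(nk)}$. By \eqref{eq:polar} and Assumption~\ref{a:local}, $\varpi(C\zeta)\to0$ and $\mathsf d(\PP_h,\PP_0)\to0$. Thus $\Upsilon\to0$ for each fixed $\delta$, and Theorem~\ref{thm:expansion} gives
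\begin{equation}\label{eq:uniform}
\sup_{\ell\in\mc L}\big|\sqrt k\,(V(\ell)-\wh\mu(\ell))-z\Std_{\PP_0}(\ell)\big|\longrightarrow0 .
\end{equation}
Since $h/h_\eps\to1$, \eqref{eq:rhomin} shows that the radius \eqref{eq:rule-ratio} lies between the radii \eqref{eq:rule} for $z-t$ and $z+t$, with probability tending to one, for each $t\in(0,z)$. By monotonicity in $\rho$, \eqref{eq:uniform} holds for \eqref{eq:rule-ratio} as well.

By \eqref{eq:uniform} and Lemma~\ref{lem:conc}, $\sup_{\mc L}|V-\mu_0|\to0$. Compactness of $\mc U$ and uniqueness of $u^\star$ then give $\wh u\to u^\star$. Let $Z(u)=\sqrt k\,(\wh\mu-\bar\mu)(\ell_u)$. Given $(k,h)$, Hoeffding's lemma shows that $Z(u)-Z(u')$ is sub-Gaussian with scale proportional to $\|u-u'\|$. Dudley's entropy bound gives $\EE\sup_{\|u-u^\star\|\le t}|Z(u)-Z(u^\star)|\le C't$, with $C'$ independent of $N$. Hence $Z(\wh u)-Z(u^\star)\to0$. Together with the assumption on the bias, this yields
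\[
\sqrt k\,\big(V(\ell_{\wh u})-\mu_0(\ell_{\wh u})\big)=Z(u^\star)+z\Std_{\PP_0}(\ell_{u^\star})+o_{\Pr}(1).
\]
Given $(k,h)$, $Z(u^\star)$ is a normalized sum of $k$ bounded, centered i.i.d.\ variables, whose variance tends to $\Var_{\PP_0}(\ell_{u^\star})>0$. The Berry--Esseen theorem gives the stated limit in distribution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
(i) Here $C'$ denotes constants that depend on the listed parameters but not on $C_1$. We have $D/k\in[\psi^2/2,\psi^2]$ and $k/N\le2\psi^{n/s}$. The event $F(h)>t$ occurs exactly when a binomial variable with parameters $(N,t)$ is at most $k$. Bernstein's inequality therefore gives $|NF(h)/k-1|\le C'\psi$ with probability at least $1-\delta$.

On this event, and for small $\psi$, \eqref{eq:polar} and the definition of $\mc P$ give $h^p\le h^s\le C'\psi$, and then
\begin{gather*}
|\omega-1|\le C'\psi,\qquad n/2\le\nu\le2n,\qquad\varpi(u)\le C'(u+\psi)\quad(u\le1/2),\\
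\Var_{\PP_h}(\ell)\ge v_0/2,\qquad|\bar\mu(\ell)-\mu_0(\ell)|\le C'\psi\qquad\forall\ell\in\mc L .
\end{gather*}
Apply Theorem~\ref{thm:expansion} with $\nu_0=n/2$ and $\sigma_0^2=v_0/2$. Here $\zeta^2=C_1D\nu/(nk)\in[C_1\psi^2/4,\,2C_1\psi^2]$. Fix $C_1$ so large that $\zeta\ge C\sqrt{D/k}$ and that $\sigma_0^2\zeta/2$ exceeds the bound on $|\bar\mu-\mu_0|$. Then $\Upsilon=O(\sqrt\psi)$, so $\Upsilon\le1/C$ once $C_2$ is large. The claim follows from \eqref{eq:certificate}. A minimizer $\wh\ell$ of $V$ satisfies $\mu_0(\wh\ell)\le V(\wh\ell)\le V(\ell)\le\mu_0(\ell)+C_2\psi$ for every $\ell\in\mc L$.

(ii) We use Fano's method. Put
\[
t=(\log m/N)^{1/(2s+n)}\le1,\qquad M'=\min\{M,1/5\},\qquad b(x)=M'(t^s-\|x-x_0\|^s)^+ .
\]
For $1\le j\le m$, define a distribution $\QQ_j$ as follows. The covariate is uniform on the closed unit ball around $x_0$. Given $X=x$, all returns equal $-1$ with probability $\tau$. Otherwise they are independent $\{0,1\}$-valued variables, with mean $1/2+b(x)$ for asset $j$ and mean $1/2$ for the others. Let $\QQ_0$ be the same distribution with $b=0$.

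The normalized losses lie in $[0,1]$, so $\mathsf d$ is at most the total variation distance. Thus $\mathsf d(\PP^x,\PP_0)\le|b(x)-b(x_0)|\le M\|x-x_0\|^s$. Before normalization, the loss when all returns are $-1$ exceeds the loss at every other outcome by at least $\eta$. Its variance is therefore at least $\tau(1-\tau)\eta^2$. Hence $\QQ_j\in\mc P$.

Every portfolio attains its largest possible loss, $-Y^\top\alpha=1$, with probability $\tau$. Its CVaR is thus $1$, and $\beta=1$ is optimal. Under $\QQ_j$, the unnormalized regret of $(\alpha,\beta)$ is consequently at least
\begin{equation}\label{eq:regret}
\eta(1-\tau)M't^s(1-\alpha_j).
\end{equation}
The Kullback--Leibler divergence of a Bernoulli law with mean $1/2+b$ from one with mean $1/2$ is at most $4b^2$. So
\[
\mathrm{KL}(\QQ_j^{\otimes N}\|\QQ_0^{\otimes N})\le4NM'^2t^{2s+n}\le\tfrac4{25}\log m .
\]
Let $\wh\alpha$ be any data-driven allocation. Draw $j$ uniformly, draw the sample from $\QQ_j$, and then draw an asset with probabilities $\wh\alpha$. This asset equals $j$ with probability $\bar a=m^{-1}\sum_j\EE_{\QQ_j^{\otimes N}}[\wh\alpha_j]$. If the sample is drawn from $\QQ_0$ instead, the probability is $1/m$. The data processing inequality gives $\mathrm{kl}(\bar a,1/m)\le\frac4{25}\log m$, where $\mathrm{kl}$ is the binary divergence.

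On the other hand, $\mathrm{kl}(3/4,1/m)>\frac16\log m$. For $m=2$ the left side exceeds $0.13$, and for $m\ge3$ it exceeds $\frac34\log m-0.57$. Hence $\bar a\le3/4$, and $\EE_{\QQ_j^{\otimes N}}[1-\wh\alpha_j]\ge1/4$ for some $j$. Since $1-\wh\alpha_j\le1$, we have $1-\wh\alpha_j\ge1/8$ with probability at least $1/7$. Inserting this in \eqref{eq:regret} proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We have $k/N\to F(h)$ in probability. So $\omega\to1$, and $\eps\le k/(2N)$ with probability tending to one. By \eqref{eq:zetaN}, $\zeta^{p+1}=(p+1)(N/k)\rho\,(g(h)/F(h))^p$, and therefore
\[
\sqrt k\,\zeta\longrightarrow z_0:=\big((p+1)\,c\,g(h)^p\big)^{1/(p+1)}F(h)^{-1/2}.
\]
Because $p>1$ and $\varpi(0+)=0$, we have $\Upsilon\to0$ for each fixed $\delta$. Theorem~\ref{thm:expansion} gives $\sup_{\mc L}|\sqrt k(V-\wh\mu)-z_0\sigma|\to0$ in probability. The map $u\mapsto\sigma(\ell_u)$ is continuous, so the argument following \eqref{eq:uniform} yields
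\[
\sqrt k\,\big(V(\ell_{\wh u})-\bar\mu(\ell_{\wh u})\big)=Z(u^\star)+z_0\sigma(\ell_{u^\star})+o_{\Pr}(1).
\]
Here $Z(u^\star)$ is asymptotically centered normal with variance $\Var(\ell_{u^\star}(Y)\mid R\le h)$. This variance is positive, since $g(t)$ and $\Var_{\PP_t}(\ell_{u^\star})$ are positive for $t$ near $h$. This proves the first assertion.

For the second, apply the first to the family $\{\ell\}$, use the monotonicity of $V$ in $\rho$, and let $c\to\infty$ or $c\to0$. In the latter case, the matching lower bound $1/2$ follows from $V(\ell)\ge\wh\mu(\ell)$ and the central limit theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BDOW} D.~Bartl, S.~Drapeau, J.~Ob\l\'oj, and J.~Wiesel, \emph{Sensitivity analysis of Wasserstein distributionally robust optimization problems}, Proc. R. Soc. A, 477 (2021).

\bibitem{BS} D.~P. Bertsekas and S.~E. Shreve, \emph{Stochastic Optimal Control: The Discrete-Time Case}, Academic Press, 1978.

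\bibitem{BKM} J.~Blanchet, Y.~Kang, and K.~Murthy, \emph{Robust Wasserstein profile inference and applications to machine learning}, J. Appl. Probab., 56 (2019).

\bibitem{BM} J.~Blanchet and K.~Murthy, \emph{Quantifying distributional model risk via optimal transport}, Math. Oper. Res., 44 (2019).

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{Din} W.~Dinkelbach, \emph{On nonlinear fractional programming}, Management Sci., 13 (1967).

\bibitem{DGN} J.~C. Duchi, P.~W. Glynn, and H.~Namkoong, \emph{Statistics of robust optimization: A generalized empirical likelihood approach}, Math. Oper. Res., 46 (2021).

\bibitem{DN} J.~C. Duchi and H.~Namkoong, \emph{Learning models with uniform performance via distributionally robust optimization}, Ann. Statist., 49 (2021).

\bibitem{EM} A.~Esteban-P\'erez and J.~M. Morales, \emph{Distributionally robust stochastic programs with side information based on trimmings}, Math. Program., 195 (2022). Extended version: arXiv:2009.10592.

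\bibitem{Gao} R.~Gao, \emph{Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality}, Oper. Res., 71 (2023).

\bibitem{Kro} P.~A. Krokhmal, \emph{Higher moment coherent risk measures}, Quant. Finance, 7 (2007).

\bibitem{Lam} H.~Lam, \emph{Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization}, Oper. Res., 67 (2019).

\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{LW} J.~Y.-M. Li and Q.~Wu, \emph{Harnessing heterogeneous data for conditional optimization via optimal transport}, arXiv:2607.19761, 2026.

\bibitem{NZW} V.~A. Nguyen, F.~Zhang, S.~Wang, J.~Blanchet, E.~Delage, and Y.~Ye, \emph{Robustifying conditional portfolio decisions via optimal transport}, Oper. Res. (2025), doi:10.1287/opre.2021.0243. Numbering follows arXiv:2103.16451.

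\bibitem{SMBN} N.~Si, K.~Murthy, J.~Blanchet, and V.~A. Nguyen, \emph{Testing group fairness via optimal transport projections}, ICML, 2021. arXiv:2106.01070.

\bibitem{SWHH} P.~R. Srivastava, Y.~Wang, G.~A. Hanasusanto, and C.~P. Ho, \emph{On data-driven prescriptive analytics with side information: A regularized Nadaraya--Watson approach}, preprint, 2021.

\bibitem{Sto} C.~J. Stone, \emph{Optimal rates of convergence for nonparametric estimators}, Ann. Statist., 8 (1980).

\bibitem{Vil} C.~Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{XL} X.~Xie and J.~Y.-M. Li, \emph{Conditional risk minimization with side information: A tractable, universal optimal transport framework}, arXiv:2509.23128, 2025.

\bibitem{ZYG} L.~Zhang, J.~Yang, and R.~Gao, \emph{A short and general duality proof for Wasserstein distributionally robust optimization}, Oper. Res., 73 (2025).

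\end{thebibliography}

\end{document}
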